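# Minimizing Uncertainty in Pipelines: One Gadget Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the question of which outputs of a probabilistic AND/OR pipeline a human should check. Dalvi, Parameswaran and Rastogi classified its complexity: trees admit fast algorithms, while general dags are PP-hard and hard to approximate. We give a simpler, self-contained proof of their classification. Every lower bound comes from one two-layer graph built from an arbitrary CNF formula, and a single comparison yields both PP-hardness and exponential inapproximability. We use no hardness result for a restricted counting problem or for approximate counting. The algorithms follow from the law of total variance.

## 1 Introduction

In this paper, we revisit a problem posed by Dalvi, Parameswaran and Rastogi [4]. A pipeline of unreliable operators produces data items whose errors are correlated through shared inputs. A human can check a few of these items. Which checks leave the least uncertainty about the output?

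The main theorem of [4] is the classification in Table 1. Its lower bounds are obtained there by four reductions, from four different monotone counting problems. Monotone formulas are a natural starting point, since a pipeline has no negation. But the hardness of counting their solutions, exactly and approximately, must then be imported. We start from ordinary CNF formulas and let small probabilities do the work of negation.

**Example 1.1.** *Take four independent source items named $x_1,\bar x_1,x_2,\bar x_2$, each correct with a small probability $\varepsilon$. Feed them to three OR operators: $x_1\vee\bar x_1$, $x_2\vee\bar x_2$ and $x_1\vee x_2$. For all three outputs to be correct, at least two sources must be correct. Exactly three pairs suffice, one for each satisfying assignment of $x_1\vee x_2$. So all three outputs are correct with probability $3\varepsilon^2+O(\varepsilon^3)$, and the leading coefficient counts satisfying assignments.*

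| Graph | BEST-1 | INCR | BEST-K |
|---|---|---|---|
| TREE(2) | $O(n)$ | $O(\log n)$ per step after $O(n\log n)$ preprocessing | 2-approximate† in $O(n\log n)$; exact‡ in $n^{O(d)}$ |
| TREE | $O(n)$ | $O(n)$ | $O(n^{k+1})$ |
| DAG(2,∧), DAG(∧), DAG(2,∨) | $O(n^3)$ | Hard | Hard |
| DAG(∨) | PP-hard | Hard | Hard |
| DAG | Hard | Hard | Hard |

Table 1: The classification for graphs with $n$ nodes. "Hard" means both PP-hard and hard to approximate. †At most $2k$ queries that do as well as the best $k$. ‡Here $d$ is the number of distinct leaf probabilities. This cell is marked open in [4]; see Appendix A.

### 1.1 Related Work

The closest work is [4] itself, and we know of no later proof of its classification. Its reductions rest on the theorem of Provan and Ball [11] on bipartite counting and on Roth's inapproximability results [12]. Its Best-$k$ reduction also needs a bound on the occurrences of each variable and a five-case computation. The approximation claim there is drawn from bipartite monotone 2-CNF, which amounts to counting independent sets in bipartite graphs. Whether that count is hard to approximate remains open [5, 9]. Our proof needs none of these ingredients.

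We keep four devices from the reductions in [4]: an isolated leaf used as a yardstick, a root shared by all clauses, a budget that leaves out one leaf, and De Morgan duality. What we change is the graph to which they are applied. In particular, giving each clause a private parent replaces the five-case computation by one inequality. The algorithms are essentially those of [4], with shorter derivations.

The parts of our graph are familiar. Covering each variable by one of its two literals is the textbook route from satisfiability to covering problems [6]. Weighting so that the intended configurations dominate is common in hardness proofs for counting and inference [7, 12, 3]. Reading a coefficient from the digits of one large number goes back to Valiant [13].

Cozman and Mauá [3] show that inference is PP-complete in networks with only AND gates or only OR gates, but they do not treat query selection. Krause and Guestrin [8] show that selecting observations is $\mathsf{NP}^{\mathsf{PP}}$-hard on polytrees, with more general conditional distributions and rewards. We use neither result.

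## 2 Problem Statement

We follow the model of [4].

**Execution Graph:** Each node $v$ of a dag $G$ carries a label $\wedge$ or $\vee$ and a rational probability $p(v)$, written in binary. Let the $X_v$ be independent bits with $\Pr(X_v=1)=p(v)$. At a root, $Y_v=X_v$. At any other node, $Y_v$ is $X_v$ times the AND or the OR, according to the label, of the $Y$-values of its parents. Write $P_v=\Pr(Y_v=1)$. A node counts as its own ancestor.

**Output Uncertainty:** Let $L$ be the set of leaves. As in [4], queries are made at leaves, and querying $Q\subseteq L$ reveals $Y_Q=(Y_q)_{q\in Q}$. A bit with mean $x$ has uncertainty $f(x)=x(1-x)$, which is its variance. The expected total uncertainty after querying $Q$ is therefore

$$I(Q)=\sum_{l\in L}\mathbb E\,\mathrm{Var}(Y_l\mid Y_Q).$$

By the law of total variance, revealing more information never increases an expected conditional variance.

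**Problem 1** (Best-1). *Find a leaf $q$ minimizing $I(\{q\})$.*

**Problem 2** (Best-$k$). *Given $k$, find a set $Q$ of $k$ leaves minimizing $I(Q)$.*

**Problem 3** (Incr). *Given answers to earlier queries, of positive joint probability, find the best new leaf to query under the distribution conditioned on those answers.*

## 3 Summary of main results

DAG is the class of all execution graphs. In DAG(∧) and DAG(∨), all nodes have the indicated label. TREE consists of the rooted trees. An argument 2 restricts directed paths to at most two nodes. As in [4], the running times of the algorithms count arithmetic operations, and solving a polynomial equation of degree at most four is one step.

A problem is *PP-hard* if every language in PP can be decided in polynomial time using an exact solver for it. It is *hard to approximate* if, for every fixed $\delta>0$, it is NP-hard to find a solution within a factor $2^{N^{1-\delta}}$ of the optimum, where $N$ is the bit length of the input. Since $N\ge n$, this covers the factor $2^{n^{1-\delta}}$ stated in [4].

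**Theorem 3.1** (Classification of [4]). *All entries of Table 1 hold.*

Sections 4–6 treat the three columns, and Appendix B proves the lower bounds together. Lower bounds pass to larger classes, so we state them only for the smallest ones. Our only input from complexity theory is the following standard fact.

**Fact 3.2.** *Given a CNF formula and an integer $T$ in binary, deciding whether the formula has at least $T$ satisfying assignments is PP-complete* ([1]; see also [3, Proposition 1]). *For $T=1$ it is NP-complete* [2].

## 4 Best-1 Problem

Since $Y_q$ takes only two values, $\mathbb E[Y_l\mid Y_q]$ is an affine function of $Y_q$, with slope $\mathrm{Cov}(Y_l,Y_q)/f(P_q)$. The law of total variance gives

$$\mathrm{gain}(q):=I(\emptyset)-I(\{q\})=\frac{1}{f(P_q)}\sum_{l\in L}\mathrm{Cov}(Y_l,Y_q)^2. \tag{1}$$

If $P_q\in\{0,1\}$, the gain is $0$. Best-1 asks for a leaf of largest gain.

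### 4.1 TREE

Here $P_v$ is the product of $p$ over the ancestors of $v$. Nodes with $P_v=0$ contribute nothing, and we skip them. If $w=\mathrm{lca}(l,q)$ is the lowest common ancestor of $l$ and $q$, then $\mathrm{Cov}(Y_l,Y_q)=P_lP_q(1/P_w-1)$. With $g(w)=(1/P_w-1)^2$, Eq. (1) becomes

$$\mathrm{gain}(q)=\frac{P_q}{1-P_q}\,W(q),\qquad\text{where}\quad W(v)=\sum_{l\in L}P_l^2\,g(\mathrm{lca}(l,v)).$$

Let $S(v)$ be the sum of $P_l^2$ over the leaves in the subtree of $v$. At the root, $W=Sg$. Moving from a node $u$ to its child $v$ changes the lowest common ancestor only for leaves in the subtree of $v$, so

$$W(v)=W(u)+S(v)\,\bigl(g(v)-g(u)\bigr).$$

Three passes over the tree compute $P$, $S$ and $W$.

**Theorem 4.1.** *Best-1 on* TREE *can be solved in time $O(n)$.*

### 4.2 DAG(∧) and DAG(2,∨)

By Eq. (1), it suffices to compute each $P_l$ and each $\mathbb E[Y_lY_q]$ in time $O(n)$.

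In DAG(∧), first compute all ancestor sets in time $O(n^3)$. The probability that a set of leaves is entirely correct is the product of $p$ over the union of their ancestor sets.

In DAG(2,∨), an isolated leaf is independent of everything else. For any other leaf $l$, let $U_l$ be its set of parents, and put $Z(U)=\prod_{u\in U}(1-p(u))$. Then $P_l=p(l)(1-Z(U_l))$. For $l\ne q$, inclusion–exclusion gives

$$\mathbb E[Y_lY_q]=p(l)\,p(q)\,\bigl(1-Z(U_l)-Z(U_q)+Z(U_l\cup U_q)\bigr).$$

**Theorem 4.2.** *Best-1 on* DAG(∧) *and on* DAG(2,∨) *can be solved in time $O(n^3)$.*

### 4.3 DAG(∨) and DAG

With a third layer, a single leaf can collect all the OR nodes of Example 1.1. Choosing between that leaf and an isolated one then compares a count with a threshold. The proof is in Appendices B.1–B.3 and B.5.

**Theorem 4.3** (Hardness of Best-1). *Best-1 is PP-hard on* DAG(∨). *On* DAG *it is PP-hard and hard to approximate.*

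## 5 Incremental Node Selection

### 5.1 TREE

We show that conditioning a tree only changes its probabilities. The positive answers say exactly that $X_v=1$ at all ancestors of the positively answered leaves. We condition on them by setting $p(v)=1$ at those nodes.

For the negative answers we use an upward pass in the style of Pearl [10]. Let $E_v$ be the event that every path from $v$ down to a negatively answered leaf contains a node with $X=0$. This event depends only on the subtree of $v$, and the remaining evidence is $E_{\rm root}$. Its probability $\mu(v)=\Pr(E_v)$ satisfies

$$\mu(v)=1-p(v)+p(v)\lambda(v),$$

where $\lambda(v)=0$ at a negatively answered leaf, and otherwise $\lambda(v)$ is the product of $\mu$ over the children of $v$.

Given $E_v$, we have $X_v=1$ with probability $p'(v)=p(v)\lambda(v)/\mu(v)$. If $X_v=0$, then $Y$ vanishes on the whole subtree. If $X_v=1$, the subtrees of the children $u$ are independent, each conditioned on its own $E_u$. By induction, the conditional law of $Y$ is that of the same tree with probabilities $p'$. A node with $\mu(v)=0$ is never reached in this recursion, so we may set $p'(v)=0$ there.

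All of this takes linear time, and Section 4.1 then gives the gain of every leaf.

**Theorem 5.1.** *Incr on* TREE *can be solved in time $O(n)$.*

### 5.2 TREE(2)

Let $\rho$ be the current probability of the root, and let $B$ be the sum of $p(l)^2$ over the unqueried leaves. By Eq. (1), an unqueried leaf with $p(q)=x$ has gain

$$\rho x(1-\rho x)+\frac{\rho(1-\rho)^2\,x\,(B-x^2)}{1-\rho x},$$

where the second term is omitted if $\rho=1$. The derivative in $x$ has a numerator of degree at most three. So $[0,1]$ splits into at most four intervals on which the gain is monotone, and only the first and last leaf in each interval need be examined. A balanced search tree on the values $p(l)$ finds these in time $O(\log n)$.

After the query, delete the leaf and subtract $x^2$ from $B$. Replace $\rho$ by $1$ if the answer is positive, and by $\rho(1-x)/(1-\rho x)$ otherwise.

**Theorem 5.2.** *On* TREE(2), *each successive query can be chosen in time $O(\log n)$ after $O(n\log n)$ preprocessing.*

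### 5.3 DAG(2,∨) and DAG(2,∧)

Evidence can replace the third layer, since the earlier answers may assert that all the OR nodes are correct. The proof is in Appendices B.1–B.4.

**Theorem 5.3** (Hardness of Incr). *Incr is PP-hard and hard to approximate on each of* DAG(2,∨) *and* DAG(2,∧).

## 6 Best-K

### 6.1 TREE and TREE(2)

There are at most $\binom nk2^k\le 2n^k$ ways to choose $k$ leaves together with their answers. For each, Section 5.1 gives the conditional marginals in time $O(n)$. It also gives the probability of the answers, which is $\mu(\mathrm{root})$ times the product of the probabilities that were reset to $1$. Answers of probability zero are skipped. Exhaustive search on TREE thus takes time $O(n^{k+1})$.

Now consider TREE(2) with root probability $\rho$, and put $\pi=\prod_{q\in Q}(1-p(q))$. The root stays uncertain only if all answers are negative. Hence

$$V(Q):=\mathbb E\,\mathrm{Var}(Y_{\rm root}\mid Y_Q)=\frac{\rho(1-\rho)\pi}{1-\rho+\rho\pi},$$

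read as $0$ if $\rho=1$. This is nondecreasing in $\pi$. For $l\notin Q$ we have $Y_l=X_lY_{\rm root}$, with $X_l$ independent of $(Y_{\rm root},Y_Q)$. The law of total variance gives

$$I(Q)=\rho\sum_{l\notin Q}f(p(l))+V(Q)\sum_{l\notin Q}p(l)^2. \tag{2}$$

Among sets of size $k$, the first term is minimized by the leaves with $p(l)$ nearest $1/2$. The second is minimized by the leaves with largest $p(l)$. Neither term increases when $Q$ grows, so the union of these two sets does at least as well as any set of size $k$.

Finally, Eq. (2) depends only on how many leaves of each probability are chosen. With $d$ distinct leaf probabilities, there are at most $(n+1)^d$ cases to try.

**Theorem 6.1.** *Best-$k$ can be solved in time $O(n^{k+1})$ on* TREE *and in time $n^{O(d)}$ on* TREE(2). *On* TREE(2), *a set of at most $2k$ leaves that does as well as the best $k$ can be found in time $O(n\log n)$.*

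### 6.2 DAG(2,∨) and DAG(2,∧)

A large budget can in turn replace the evidence. We allow all leaves but one to be queried, and make every clause too costly to leave out. The proof is in Appendices B.1–B.4.

**Theorem 6.2** (Hardness of Best-$k$). *Best-$k$ is PP-hard and hard to approximate on each of* DAG(2,∨) *and* DAG(2,∧).

## 7 Conclusion

We have reproved the classification of [4] from the law of total variance and one graph whose success probability encodes a number of satisfying assignments. Comparing that number with an arbitrary threshold gives PP-hardness, and comparing it with zero gives inapproximability. We do not settle whether Best-$k$ on trees is solvable in polynomial time, a question left open in [4].

## A Discussion

**The Open Cell:** For Best-$k$ on TREE(2), the table of [4] reads "open" and records a "weakly polynomial" procedure, meaning one whose exponent depends on the probabilities. Our bound $n^{O(d)}$ is of this kind, but its exponent is different, and we do not claim theirs. For large $k$, the procedure as written in [4] picks the $k$ most probable leaves, which need not be optimal. Take $\rho=1/2$, with $k$ leaves of probability $0.9$ and $k$ leaves of probability $0.5$. By Eq. (2), querying the first group costs at least $k/8$, while querying the second costs $0.045k+o(1)$.

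**Other Notions of Approximation:** The gap in Appendix B.3 separates the optimal values as well as the optimal solutions, so estimating the optimal value is equally hard. It also rules out randomized approximation, and in particular an FPRAS, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## B Proofs

### B.1 The Clause Graph

Let $\varphi$ be a CNF formula on $s$ variables with $A$ satisfying assignments, and let $T$ be the threshold in Fact 3.2. We may assume $s\ge2$ and $1\le T\le2^s$. For each variable $x_i$, append **two** copies of the clause $x_i\vee\bar x_i$. Let $m$ be the resulting number of clauses.

The *clause graph* has one root for each of the $2s$ literals and one *spare* root for each clause. It thus has $r=2s+m\ge4s$ roots. Each clause is an $\vee$-node of probability $1$, whose parents are its literals and its own spare. Every root has probability $\varepsilon$, where

$$\gamma=\frac1{4R},\qquad \varepsilon=2^{-r}\gamma^2,$$

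and the integer $R\ge1$ is the approximation ratio to be defeated. Let $\alpha$ be the probability that all clause nodes equal $1$.

**Lemma B.1.** $\;|\alpha/\varepsilon^s-A|\le\gamma^2$.

*Proof.* Call a set of roots a *cover* if it contains a parent of every clause. To serve both copies of $x_i\vee\bar x_i$, a cover must contain $x_i$, or $\bar x_i$, or two spares. So every cover has at least $s$ elements. The covers of size $s$ consist of one literal per variable, and they are exactly the satisfying assignments of $\varphi$. There are at most $2^r$ larger covers, so

$$A\,\varepsilon^s(1-\varepsilon)^{r-s}\le\alpha\le A\,\varepsilon^s+2^r\varepsilon^{s+1}.$$

Finally, $A(1-\varepsilon)^{r-s}\ge A-2^s(r-s)\varepsilon\ge A-2^r\varepsilon$, and $2^r\varepsilon=\gamma^2$. □

### B.2 Three Instances

Put $t=(T-1+\gamma)\,\varepsilon^s$. Each instance adds to the clause graph a leaf $a$ of probability $1$ and an isolated leaf $b$ of probability $ct$. We take $c=1$ for Best-1 and Incr, and $c=1/2$ for Best-$k$.

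In each instance, every feasible solution leaves exactly one leaf unqueried. We call the resulting objective value the *cost* of that leaf. Since $b$ is independent of all other nodes,

$$\mathrm{cost}(b)=ct(1-ct).$$

**Best-1 on DAG:** Make $a$ an $\wedge$-node whose parents are all the clauses. The only leaves are $a$ and $b$, and

$$\mathrm{cost}(a)=\alpha(1-\alpha).$$

**Incr on DAG(2,∨):** Add a root $z$ of probability $1/2$. Make it a parent of every clause and the only parent of $a$. The leaves are $a$, $b$ and the $m$ clauses. The evidence is the event $E$ that all clauses equal $1$.

This event is certain if $Y_z=1$ and has probability $\alpha$ if $Y_z=0$. So $\Pr(E)=(1+\alpha)/2$ and $\Pr(Y_a=0\mid E)=\alpha/(1+\alpha)$, which gives

$$\mathrm{cost}(a)=\frac{\alpha}{(1+\alpha)^2}.$$

**Best-$k$ on DAG(2,∨):** Use the graph just described, with no evidence and with $k=m+1$. If some clause equals $0$, then $Y_a=0$. So only the outcome $E$ leaves $a$ uncertain, and

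$$\mathrm{cost}(a)=\Pr(E)\,\frac{\alpha}{(1+\alpha)^2}=\frac{\alpha}{2(1+\alpha)}.$$

In this instance a solution may also leave out a clause $C$. Reveal every root except the spare of $C$. This determines all the other leaves, so it can only lower the cost. If $z$ and all the literals equal $0$, then $C$ equals its spare. Therefore

$$\mathrm{cost}(C)\ge\tfrac12(1-\varepsilon)^{2s}\cdot\varepsilon(1-\varepsilon)\ge\varepsilon/4.$$

### B.3 One Comparison

In all three instances, $\mathrm{cost}(a)/c$ lies in $[\alpha-2\alpha^2,\alpha]$ and $\mathrm{cost}(b)/c$ lies in $[t-2t^2,t]$. Both $\alpha$ and $t$ are at most $2^{s+1}\varepsilon^s$. Since $r\ge2s+3$, both $2\alpha^2$ and $2t^2$ are at most $2^r\varepsilon^{2s}\le\gamma^2\varepsilon^s$.

From now on, measure costs in units of $c\,\varepsilon^s$. Lemma B.1 gives

$$|\mathrm{cost}(a)-A|\le2\gamma^2,\qquad T-1+\gamma-\gamma^2\le\mathrm{cost}(b)\le T-1+\gamma .$$

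A clause, when it can be left out, costs at least $\varepsilon^{1-s}/2\ge 1/(2\varepsilon)\ge2^s\ge A$. There are two cases.

- If $A\ge T$, then $b$ costs at most $(T-1)+\gamma$, and every alternative costs at least $(T-1)+(1-2\gamma^2)$.
- If $A<T$, then $a$ costs at most $(T-1)+2\gamma^2$, and $b$ costs at least $(T-1)+(\gamma-\gamma^2)$.

Our choice $\gamma=1/(4R)$ ensures that

$$1-2\gamma^2>R\cdot\gamma\qquad\text{and}\qquad\gamma-\gamma^2>R\cdot2\gamma^2. \tag{3}$$

**PP-Hardness:** Take $R=1$. By (3), an optimal solution leaves out $b$ if and only if $A\ge T$. The instance is built in polynomial time, so one call to an exact solver decides a PP-complete problem.

**Inapproximability:** Take $T=1$. By (3), a solution within a factor $R$ of the optimum leaves out $b$ if and only if $\varphi$ is satisfiable.

It remains to choose $R$. Only the probabilities depend on it. So for $R\ge2$ the instance has bit length $N\le w\log_2R$, where $w$ is an integer polynomial in the size of $\varphi$. Given $\delta\in(0,1)$, set $\log_2R=w^{\lceil1/\delta\rceil}$. The construction takes polynomial time, and

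$$N^{1-\delta}\le(\log_2R)^{(1+\delta)(1-\delta)}\le\log_2R .$$

Hence a $2^{N^{1-\delta}}$-approximation decides satisfiability.

This proves Theorem 4.3 for DAG, and Theorems 5.3 and 6.2 for DAG(2,∨). □

### B.4 Incremental and Best-k: DAG(2,∧)

In the two instances of depth two, every non-root has probability $1$. Change all labels to $\wedge$, replace each root probability $p$ by $1-p$, and complement the evidence. By De Morgan's law, the new variables $Y$ are distributed as the complements of the old ones. Complementing changes neither conditional variances nor the information that a query reveals, so all costs stay the same. This completes Theorems 5.3 and 6.2. □

### B.5 Best-1: DAG(∨)

Take the clause graph with $R=1$, and put $D=\varepsilon^{-r}$, which is an integer. The probability that exactly $j$ clauses have a parent equal to $1$ is $M_j/D$ for some integer $M_j$. In particular, $M_m=D\alpha<D$.

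Lower the probability of each clause node to $1-1/D$. Add an $\vee$-leaf $a$ of probability $1$ whose parents are all the clauses. Then $Y_a=0$ exactly when $X_C=0$ for every clause $C$ that has a parent equal to $1$. So $1-P_a=\sum_j(M_j/D)\,D^{-j}$, and

$$D^{m+1}(1-P_a)=\sum_{j=0}^mM_jD^{m-j}\equiv M_m\pmod D .$$

Thus $P_a$ gives us $\alpha=M_m/D$. By Lemma B.1, $A$ is then the integer nearest to $\alpha/\varepsilon^s$.

To find $P_a$, note that it is a multiple of $D^{-(m+1)}$ and that $P_a\le r\varepsilon<1/2$. Add an isolated leaf $b$ whose probability is an odd multiple of $\frac12D^{-(m+1)}$ in $(0,1/2)$. Since $f$ is strictly increasing on $[0,1/2]$, the best query is $a$ if and only if $P_a>p(b)$. Binary search on $p(b)$ therefore finds $P_a$ with $O(m\log D)$ calls to a Best-1 solver, each of polynomial size. We obtain $A$ and can compare it with $T$.

This completes Theorem 4.3, and with it Theorem 3.1. □
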